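\documentclass[technote]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\newcommand{\rk}{\mathrm{rk}}
\newcommand{\GF}{\mathrm{GF}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\vv}[1]{\mathbf{#1}}
\newcommand{\Dec}{\mathsf{Dec}}

\begin{document}
\title{On Polynomial-Time Decoding of Random Errors Beyond Half the
Minimum Rank Distance for Low-Dimension Gabidulin Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we show that Gabidulin codes of low dimension $k$ can
be decoded \emph{beyond} their error correction capability $t$ in
\emph{polynomial time}, provided that errors of equal rank are equally
likely. The results hold for length $n$ over $\GF(q^m)$, with any $q$,
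any $m\geq n$, and any evaluation points. This includes the square
case $m=n$, where the known decoders take exponential time. For fixed
$k$ and $c$, errors of rank up to $t+cn^{1/(k+1)}$ are corrected in
polynomial time. For $k\leq n^{1/3}$, errors of rank $t+1$ are
corrected with $O(mn^2)$ field operations. If one of $k$ and $\tau-t$
is bounded and the other is $o(n)$, errors of rank up to $\tau$ are
corrected with $m2^{o(n)}$ operations. In each case, for large $n$,
the decoder failure probability is $q^{-\Omega(n)}$ and the decoder
error probability is $q^{-\Omega(t^2)}$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Gabidulin codes \cite{delsarte,gabidulin,roth} are the rank metric
counterparts of Reed--Solomon codes, and are used in storage
\cite{roth}, network coding \cite{silva}, and cryptography
\cite{ramesses}. A Gabidulin code of length $n\leq m$ and dimension
$k$ over $\GF(q^m)$ is a maximum rank distance (MRD) code, and every
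error of rank at most $t=\lfloor (n-k)/2\rfloor$ can be corrected
efficiently \cite{gabidulin,roth,loidreau}. Gadouleau and Yan
\cite{gy} studied what happens past this radius when errors of equal
rank are equally likely. They proved that the decoder error
probability (DEP) of a bounded rank distance decoder is $O(q^{-t^2})$.
Almost every error of rank above $t$ therefore causes a decoder
failure, and it is natural to ask whether an efficient decoder can
correct such errors instead. For Reed--Solomon codes the answer is
positive, and it was first obtained at low rates \cite{sudan} (see
also \cite{schmidt}).

For Gabidulin codes, positive answers have required additional
structure. Interleaved codes, and codes whose evaluation points lie in
a proper subfield, can be decoded past $t$ \cite{lo,gx}, but these
have $m\geq 2n$. Other decoders treat errors whose row and column
spaces coincide \cite{jerkovits}, or spread codes under insertions and
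deletions \cite{franch}. Random evaluation points give small lists
when $m$ is large \cite{gxyz,yuanzhu}, which is a combinatorial rather
than an algorithmic result. For a general code, and in particular for
$m=n$, the decoder of Renner \emph{et al.} \cite{renner} guesses a part
of the error. If the error has rank $u>t$ and $s=2u-(n-k)$, it needs
about $q^{\min\{s(n-u),\,uk\}}$ guesses to reach the transmitted
codeword. This is exponential in $n$ already for $u=t+1$ and $k=1$. In
the worst case, lists can be exponentially large \cite{wz}, for some
codes even at radius $t+1$ \cite{raviv}, and maximum likelihood
decoding is NP-hard for $k=1$ \cite{gaborit}.

In this paper, we give a deterministic decoder with radius $\tau>t$
and analyze it in the error model of \cite{gy}. Our main result is
Proposition~\ref{prop:main}. For every $q$, every $m\geq n$, every
choice of evaluation points, and large $n$, it yields the following
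radii and costs, counted in operations in $\GF(q^m)$.
\begin{center}
\footnotesize
\begin{tabular}{lll}
\hline
dimension $k$ & $\tau-t$ & cost\\
\hline
$1$ & $c\sqrt n$, fixed $c<1/2$ & $O(mn^{5/2})$\\
fixed & $cn^{1/(k+1)}$, any fixed $c$ & $mn^{O(1)}$\\
$\leq n^{1/3}$ & $1$ & $O(mn^2)$\\
fixed & $o(n)$ & $m2^{o(n)}$\\
$o(n)$ & fixed & $m2^{o(n)}$\\
\hline
\end{tabular}
\end{center}
In every row, all errors of rank at most $t$ are corrected, and so are
all but a fraction $q^{-\Omega(n)}$ of the errors of each rank up to
$\tau$. The DEP is $q^{-\Omega(t^2)}$, whatever the rank of the error.
To our knowledge, this is the first decoder for square Gabidulin codes
that corrects uniformly random errors beyond half the minimum distance
in time polynomial in $n$.

Three remarks describe the scope of these results.
\begin{enumerate}
\item The error distribution is the only assumption. The rank of the
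linear system that the decoder solves is proved to be as required with
high probability, also for $q=2$. Nothing is claimed about adversarial
errors of rank above $t$.

\item For $m=n$, polynomial time is obtained only when $k/n$ and
$(\tau-t)/n$ tend to zero. Whether square codes of constant rate can
be decoded past $t$ in polynomial time is not settled here, and our
bounds do not apply to the parameters proposed in \cite{ramesses}.

\item Two weaker statements hold at constant rate $R$ when $s$ is
fixed. If $R$ is small enough, the factor $q^{s(n-u)}\geq q^{sn/2}$ in
the cost drops to $2^{O(R^{1+1/s}\log(1/R)n)}$. If $R<1/3$,
$m\geq n^{s+1}$, and the evaluation points are random, the cost is
polynomial.
\end{enumerate}

The decoder searches for the \emph{elementary linear subspace} (ELS)
\cite{gy} that contains the error. From the received word it computes
two small subspaces, one meeting this ELS and the other meeting its
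orthogonal complement. They are built from sums of Frobenius powers,
as in \cite{lo,overbeck}. Since an ELS is invariant under the Frobenius
map, each Frobenius power of one subspace gives a linear equation in
the maximal minors of an unknown subspace of the other. Treating
maximal minors as unknowns is the method of Bardet \emph{et al.}
\cite{bardet} for general codes, where there are $\binom{n}{u}$
unknowns and the analysis is heuristic. For $k=1$, related $2\times2$
minors appear in \cite{gaborit}. What is new here is the reduction to
a number of unknowns that depends only on $k$, $s$, and a tuning
parameter, together with the proof that the equations determine them.

Section~\ref{sec:prelim} recalls the rank metric, Gabidulin codes, and
exterior products. Section~\ref{sec:algebra} proves three algebraic
lemmas needed in the analysis. Section~\ref{sec:properties} introduces
the subspaces attached to a received word and the decoding procedure.
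Section~\ref{sec:performance} bounds the probabilities of decoder
failure and decoder error.

\section{Preliminaries}\label{sec:prelim}

Let $\F=\GF(q^m)$, and let $\Omega$ be an algebraically closed field of
infinite transcendence degree over $\GF(q)$. In this section $\E$
stands for either field. For $\vv x\in\E^n$, let $\mathfrak S(\vv x)$ be
the $\GF(q)$-span of its coordinates. The \emph{rank} of $\vv x$ is
$\rk(\vv x)=\dim\mathfrak S(\vv x)$, and the rank distance between
$\vv x$ and $\vv y$ is $\rk(\vv x-\vv y)$. Orthogonality refers to the
form $\vv x\cdot\vv y=\sum_l x_ly_l$. For any integer $i$, the
\emph{Frobenius power} $\vv x^{[i]}$ is obtained by raising each
coordinate to the power $q^i$. We write
\[
\mc G_i(\vv x)=\langle \vv x,\vv x^{[1]},\ldots,\vv x^{[i-1]}\rangle_{\E}.
\]

An ELS is a subspace of $\E^n$ with a basis in $\GF(q)^n$ \cite{gy}, or
equivalently the solution space of linear equations over $\GF(q)$. An
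ELS is closed under Frobenius powers, its orthogonal complement is an
ELS, and the rank of each of its vectors is at most its dimension. The
next lemma collects standard consequences of the nonvanishing of Moore
determinants \cite[Lemma 3.51]{lidl}, \cite{gabidulin}.

\begin{lemma}\label{lemma:moore}
Let $\vv x\in\E^n$ have rank $v$.
\begin{enumerate}
\item $\dim\mc G_i(\vv x)=\min\{i,v\}$. For $i\geq v$, $\mc G_i(\vv x)$
is the smallest ELS containing $\vv x$.
\item If $v=n$ and $1\leq i\leq n$, every nonzero vector of
$\mc G_i(\vv x)$ has rank at least $n-i+1$.
\item If $v=n$, the vectors orthogonal to $n-1$ given consecutive
Frobenius powers of $\vv x$ form a line, spanned by a vector of rank
$n$.
\end{enumerate}
\end{lemma}

A \emph{Gabidulin code} is a code $C=\mc G_k(\vv g)$, where the vector
$\vv g\in\F^n$ of evaluation points has rank $n$. Its redundancy is
$r=n-k$, its minimum rank distance is $r+1$, and $t=\lfloor r/2\rfloor$.
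We count a $q$-th power as one operation in $\F$. Bounded rank distance
decoding with radius $t$ takes $O(n^3)$ operations \cite{loidreau}.

Put $A(m,v)=\prod_{i=0}^{v-1}(q^m-q^i)$ and
$K_q=\prod_{i\geq1}(1-q^{-i})$, so that $K_q^{-2}<12$. There are
${n\brack v}A(m,v)$ vectors of rank $v$ in $\F^n$, where ${n\brack v}$
is the Gaussian binomial. If $V_v$ denotes the volume of a ball of rank
radius $v\leq n$, then \cite[Lemmas 1 and 9]{gy}
\begin{equation}\label{eq:counts}
A(m,v)>K_qq^{mv},\qquad V_v<K_q^{-1}q^{v(m+n-v)}.
\end{equation}

We identify the exterior power $\Lambda^h\E^N$ with
$\E^{\binom Nh}$. The coordinates of the \emph{wedge}
$\vv x_1\wedge\cdots\wedge\vv x_h$ are the maximal minors of the matrix
with rows $\vv x_1,\ldots,\vv x_h$. Ranks, Frobenius powers, and ELS's
are thus defined in $\Lambda^h\E^N$. A linear map acts on wedges factor
by factor. We use three elementary facts.
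\begin{itemize}
\item[(W1)] If $\mc H\subseteq\E^N$ has codimension $j$, then
$\mc J(\mc H)=\mc H\wedge\Lambda^{j-1}\E^N$ is the kernel of
$\Lambda^j\E^N\to\Lambda^j(\E^N/\mc H)$. It is a hyperplane, and
$\mc H=\{\vv x:\vv x\wedge\Lambda^{j-1}\E^N\subseteq\mc J(\mc H)\}$.
\item[(W2)] If $\pi:\E^n\to\E^N$ is onto and $\theta$ is the wedge of a
basis of $\ker\pi$, then $\psi\mapsto\theta\wedge\psi$ and
$\psi\mapsto\pi(\psi)$ have the same kernel on $\Lambda^j\E^n$.
\item[(W3)] There is a signed permutation of coordinates
$*:\Lambda^h\E^n\to\Lambda^{n-h}\E^n$ that sends the wedge of a basis of
any $h$-dimensional subspace to the wedge of a basis of its orthogonal
complement.
\end{itemize}

Finally, we use the Schwartz--Zippel lemma \cite{schwartz}: a nonzero
polynomial of total degree $d$ vanishes with probability at most $d/Q$
when its variables are drawn independently and uniformly from finite
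sets of size at least $Q$.

\section{Algebraic Results}\label{sec:algebra}

For integers $\lambda\geq\mu\geq1$ and $p\geq1$, define
\begin{equation}\label{eq:param}
\begin{gathered}
h=\mu+1,\qquad j=ph,\qquad N=\lambda+2j-1,\\
D=\binom Nj,\qquad
M=\min\left\{\binom Nh,\ p\mu^\mu\left\lceil\frac Np\right\rceil^h\right\}.
\end{gathered}
\end{equation}
Then $2\leq h\leq j\leq N/2$ and $N\leq M\leq D$, with $M=D$ when
$p=1$. For fixed $p$, all these quantities are nondecreasing in $\mu$
and $\lambda$. The decoder will solve a system in $D$ unknowns, and the
first lemma explains why $M$ Frobenius powers supply enough equations.

We call a pair $\vv z,\vv x\in\Omega^N$ \emph{generic} if $\vv z$ is
zero in $j$ prescribed positions and the remaining $2N-j$ coordinates
of the two vectors are algebraically independent over $\GF(q)$.

\begin{lemma}\label{lemma:generic}
Let $\vv z,\vv x$ be generic, and let
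$\omega=\vv z\wedge\vv x\wedge\vv x^{[1]}\wedge\cdots\wedge\vv x^{[\mu-1]}$.
Then
\[
\dim\sum_{i=0}^{M-1}\omega^{[i]}\wedge\Lambda^{j-h}\Omega^N\geq D-1.
\]
\end{lemma}

\begin{proof}
We may assume that the prescribed positions are the first $j$. Let
$\mc H$ be the space of vectors that are zero there. The dimension in
question is the rank of a matrix whose entries are polynomials over
$\GF(q)$ in the coordinates of $\vv z$ and $\vv x$. It is therefore
enough to attain $D-1$ for one choice of $\vv z\in\mc H$ and
$\vv x\in\Omega^N$.

Put $\nu=\lceil N/p\rceil$. We first work in
$\Omega^{p\nu}=\Omega^\nu\otimes\Omega^p$. Choose
$\boldsymbol\beta\in\GF(q^p)^p$ of rank $p$, and let $\vv v_{a,l}$ be the
tensor product of the $a$-th unit vector with $\boldsymbol\beta^{[l]}$,
for $1\leq a\leq\nu$ and $l\in\mathbb Z/p\mathbb Z$. By
Lemma~\ref{lemma:moore} these vectors form a basis, and
$\vv v_{a,l}^{[1]}=\vv v_{a,l+1}$. Those with $a>h$ span the space
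$\mc H'$ of vectors whose first $j=ph$ coordinates are zero. With
algebraically independent $\eta_a$ and $\xi_{a,l}$, set
\[
\vv z'=\sum_{a>h}\eta_a\vv v_{a,0},\qquad
\vv x'=\sum_{a=1}^{\nu}\sum_{l=0}^{\mu-1}\xi_{a,l}\vv v_{a,-l},
\]
and form $\omega'$ from $\vv z',\vv x'$ as in the statement. Then
$\omega'$ is the sum of the terms
\begin{equation}\label{eq:terms}
\Big(\eta_a\prod_{i=0}^{\mu-1}\xi_{a_i,l_i}^{q^i}\Big)\;
\vv v_{a,0}\wedge\bigwedge_{i=0}^{\mu-1}\vv v_{a_i,\,i-l_i}.
\end{equation}
There are at most $\mu^\mu\nu^h$ terms. Their monomials are distinct,
because base-$q$ expansions are unique, and so are linearly independent
over $\GF(q^p)$. Their wedges have coordinates in $\GF(q^p)$. In
particular, $\rk(\omega')\leq p\mu^\mu\nu^h$.

Let $\mc S$ be the span of all Frobenius powers of $\omega'$, which is
an ELS. A linear form over $\GF(q)$ that vanishes on $\omega'$ vanishes
on every wedge in (\ref{eq:terms}), by the independence of the
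monomials. Hence these wedges lie in $\mc S$. Taking $l_i=i$ and then
Frobenius powers, we find that $\mc S$ contains
\begin{equation}\label{eq:blocks}
\vv v_{a,l}\wedge\vv v_{a_0,l}\wedge\cdots\wedge\vv v_{a_{\mu-1},l}
\end{equation}
for every $l$, every $a>h$, and all $a_0,\ldots,a_{\mu-1}$.

The hyperplane $\mc J(\mc H')$ is spanned by the wedges of $ph$
distinct vectors $\vv v_{a,l}$ of which at least one has $a>h$. In such
a wedge, either some $l$ occurs more than $h$ times, or every $l$
occurs exactly $h$ times. In both cases it has a factor of the form
(\ref{eq:blocks}). Thus
$\mc S\wedge\Lambda^{j-h}\Omega^{p\nu}\supseteq\mc J(\mc H')$.

Now delete the last $p\nu-N$ coordinates, and call the images
$\vv z,\vv x,\omega$. This map commutes with Frobenius powers and sends
$\mc J(\mc H')$ onto $\mc J(\mc H)$. The vector $\omega$ has $\binom Nh$
coordinates, all taken from $\omega'$, so $\rk(\omega)\leq M$. By
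Lemma~\ref{lemma:moore} the image of $\mc S$ is $\mc G_M(\omega)$. Hence
$\mc G_M(\omega)\wedge\Lambda^{j-h}\Omega^N$ contains $\mc J(\mc H)$,
which has dimension $D-1$.
\end{proof}

The second lemma adapts to $\Omega$ the computation used to correct row
and column erasures (see \cite{silva}).

\begin{lemma}\label{lemma:solve}
Let $\vv p\in\Omega^a$ and $\vv b\in\Omega^b$ have ranks $a$ and $b$,
and let $I$ be a set of at most $a+b$ consecutive integers. For every
$c\in\Omega^I$ there exist $\vv x\in\Omega^a$ and $\vv w\in\Omega^b$ such
that $\vv x\cdot\vv p^{[i]}+\vv b\cdot\vv w^{[i]}=c_i$ for all $i\in I$.
\end{lemma}

\begin{proof}
We may assume $|I|=a+b$. Let $I'$ consist of the first $b$ elements of
$I$. Let $P(Z)=\sum_{l=0}^aP_lZ^{q^l}$ be the monic linearized
polynomial whose set of roots is $\mathfrak S(\vv p)$; it acts on
vectors coordinatewise. Define $T:\Omega^I\to\Omega^{I'}$ by
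$(Tc)_i=\sum_lP_l^{[i]}c_{i+l}$. As $P_a=1$, this map is onto and its
kernel has dimension $a$. It sends $(\vv x\cdot\vv p^{[i]})_i$ to
$(\vv x\cdot P(\vv p)^{[i]})_i=0$. By Lemma~\ref{lemma:moore} the
sequences $(\vv x\cdot\vv p^{[i]})_i$ form a space of dimension $a$, so
they are the whole kernel.

The vectors $\vv b^{[-i]}$, $i\in I'$, are linearly independent. Hence
some $\vv v$ satisfies $\vv b\cdot\vv v^{[i]}=(Tc)_i$ for all $i\in I'$.
Since $\Omega$ is algebraically closed, $\vv v=P(\vv w)$ for some
$\vv w$. Then $(c_i-\vv b\cdot\vv w^{[i]})_i$ lies in the kernel of $T$.
\end{proof}

When $q$ is small, Frobenius powers cannot simply be treated as
independent variables. They can be once they are far enough apart, by
Kronecker substitution.

\begin{lemma}\label{lemma:kronecker}
Let $X,X'$ be two tuples of variables of the same length. Let
$\Delta(X,X')$ be a nonzero polynomial whose total degrees in $X$ and in
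$X'$ are less than the integers $d$ and $d'$, respectively. Then for
some $\gamma\geq0$, $\Delta(X,X^{[\gamma]})$ is a nonzero polynomial of
total degree less than $qdd'$.
\end{lemma}

\begin{proof}
Choose $\gamma$ with $d\leq q^\gamma<qd$. All exponents of the variables
$X$ are less than $q^\gamma$, so distinct monomials remain distinct. The
total degree is at most $d-1+q^\gamma(d'-1)<qdd'$.
\end{proof}

\section{Properties of Gabidulin Codes}\label{sec:properties}

Let $C=\mc G_k(\vv g)$, and fix integers $u>t$ and $p\geq1$. Put
\begin{equation}\label{eq:excess}
\begin{gathered}
s=2u-r,\qquad \ell=r-u,\\
\mu=\min\{k,s\},\qquad\lambda=\max\{k,s\},
\end{gathered}
\end{equation}
and define $h,j,N,D,M$ by (\ref{eq:param}). Note that $s\geq1$,
$u=\ell+s$, and $n-u=k+\ell$. We assume
\begin{equation}\label{eq:standing}
k+s+j\leq u,
\end{equation}
which implies $j<\ell$. The received word is $\vv y=\vv c+\vv e$, with
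$\vv c\in C$ and $\rk(\vv e)=u$, and $\mc V=\mc G_u(\vv e)$ is the ELS of
the error. Since $u<r$, we have $C\cap\mc V=\{\vv 0\}$. Once $\mc V$ is
known, $\vv c$ is therefore found by solving a linear system.

\subsection{Subspaces attached to a received word}

\begin{definition}\label{def:chains}
For $1\leq i\leq\ell$, let
\[
\mc A_i=\mc G_{k+i-1}(\vv g)+\mc G_i(\vv y),\qquad
\mc B_i=\mc A_{\ell+1-i}^\perp.
\]
\end{definition}

Both sequences of subspaces are increasing, and the decoder can compute
them. They play symmetric roles, with $k$ and $s$ exchanged.

\begin{lemma}\label{lemma:chains}
For $1\leq i\leq\ell$,
\begin{align*}
\dim\mc A_i&=k+2i-1,&\dim(\mc A_i\cap\mc V)&=i,\\
\dim\mc B_i&=s+2i-1,&\dim(\mc B_i\cap\mc V^\perp)&=i.
\end{align*}
The lines $\mc A_1\cap\mc V$ and $\mc B_1\cap\mc V^\perp$ are spanned by
vectors of rank $u$ and $n-u$, respectively.
\end{lemma}

\begin{proof}
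We have $\mc G_i(\vv c)\subseteq\mc G_{k+i-1}(\vv g)$. By
Lemma~\ref{lemma:moore}, the nonzero vectors of the latter space have
rank at least $r-i+2>u$, so it meets $\mc V$ trivially. Thus
\begin{equation}\label{eq:direct}
\mc A_i=\mc G_{k+i-1}(\vv g)\oplus\mc G_i(\vv e),\qquad
\mc A_i\cap\mc V=\mc G_i(\vv e).
\end{equation}
As $i\leq\ell<u$, the claims about $\mc A_i$ follow. Next,
$\dim\mc B_i=n-k-2(\ell+1-i)+1=s+2i-1$, and
\[
\mc B_i\cap\mc V^\perp=\big(\mc G_{n-u-i}(\vv g)\oplus\mc V\big)^\perp
\]
has dimension $i$. Finally, let the rows of a matrix $\vv H$ over
$\GF(q)$ be a basis of $\mc V^\perp$. A vector $\vv v\vv H$ lies in
$\mc B_1$ exactly when $\vv v$ is orthogonal to
$\mc G_{n-u-1}(\vv g\vv H^T)$. Since $\vv g\vv H^T$ has length and rank
$n-u$, Lemma~\ref{lemma:moore} shows that such a nonzero $\vv v$, and
hence $\vv v\vv H$, has rank $n-u$.
\end{proof}

\subsection{Recovering the ELS of the error}

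The smaller of $\mc A_1$ and $\mc B_1$ supplies the equations, and the
other sequence supplies the unknowns. Define $\mc F$, $\mc T$,
$\mc T_1$, and $\mc U$ as follows.
\begin{center}
\begin{tabular}{lcccc}
\hline
& $\mc F$ & $\mc T$ & $\mc T_1$ & $\mc U$\\
\hline
Case I ($k\leq s$) & $\mc A_1$ & $\mc B_j$ & $\mc B_1$ & $\mc V^\perp$\\
Case II ($k>s$) & $\mc B_1$ & $\mc A_j$ & $\mc A_1$ & $\mc V$\\
\hline
\end{tabular}
\end{center}
By Lemma~\ref{lemma:chains}, in both cases $\dim\mc F=h$,
$\dim\mc T=N$, $\dim(\mc T\cap\mc U)=j$, and
$\mc F\cap\mc U^\perp\neq\{\vv 0\}$.

\begin{definition}\label{def:I}
Let $\vv f_1,\ldots,\vv f_h$ be a basis of $\mc F$, and let the rows of
$\vv T$ be a basis of $\mc T$. Define $\pi:\F^n\to\F^N$ by
$\pi(\vv x)=\vv x\vv T^T$, and put
\[
\omega_i=\pi(\vv f_1^{[i]})\wedge\cdots\wedge\pi(\vv f_h^{[i]}),\qquad
\mc I=\sum_{i=0}^{m-1}\omega_i\wedge\Lambda^{j-h}\F^N.
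\]
\end{definition}

The map $\pi$ is onto with kernel $\mc T^\perp$, and $\omega_i$ depends
only on $i$ modulo $m$. The dimension of $\mc I$ does not depend on the
bases. For $p=1$, $\mc I$ is simply the row space of an $m\times D$
matrix of $h\times h$ minors.

\begin{definition}[Decoding procedure]
On input $\vv y$, the procedure $\Dec(u,p)$ performs these steps.
\begin{enumerate}
\item Compute $\mc F$, $\mc T$, $\mc T_1$, and $\mc I$.
\item Compute
$\hat{\mc H}=\{\vv x\in\F^N:\vv x\wedge\Lambda^{j-1}\F^N\subseteq\mc I\}$.
\item Find a vector $\vv v$ spanning
$\mc T_1\cap(\pi^{-1}(\hat{\mc H}))^\perp$.
\item Put $\hat{\mc V}=\mc G_n(\vv v)^\perp$ in Case I and
$\hat{\mc V}=\mc G_n(\vv v)$ in Case II. Output the codeword
$\hat{\vv c}$ with $\vv y-\hat{\vv c}\in\hat{\mc V}$.
\end{enumerate}
It stops without output unless $\dim\mc F=h$, $\dim\mc T=N$,
$\dim\mc I=D-1$, the space in Step 3 is a line, $\dim\hat{\mc V}=u$, and
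$\hat{\vv c}$ exists.
\end{definition}

\begin{proposition}\label{prop:correct}
On any input, $\Dec(u,p)$ uses
$O\big(mn^2+m\binom N{j-h}D^2\big)$ operations in $\F$, and any output
is a codeword within rank distance $u$ of the input. If
$\vv y=\vv c+\vv e$ with $\rk(\vv e)=u$ and $\dim\mc I\geq D-1$, then the
output is $\vv c$.
\end{proposition}

\begin{proof}
Let $\mc H=\pi(\mc U^\perp)$. Then
$\pi^{-1}(\mc H)=\mc U^\perp+\mc T^\perp=(\mc T\cap\mc U)^\perp$, so
$\mc H$ has codimension $j$. A change of basis in $\mc F$ only scales
each $\omega_i$, so we may take $\vv f_1\in\mc U^\perp$. Because
$\mc U^\perp$ is an ELS, $\pi(\vv f_1^{[i]})\in\mc H$ for every $i$, and
thus $\mc I\subseteq\mc J(\mc H)$. If $\dim\mc I\geq D-1$, equality
holds, and $\hat{\mc H}=\mc H$ by (W1). The space in Step 3 is then
$\mc T_1\cap\mc U$. By Lemmas~\ref{lemma:chains} and~\ref{lemma:moore},
it is a line and $\mc G_n(\vv v)=\mc U$. Hence $\hat{\mc V}=\mc V$ and
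$\hat{\vv c}=\vv c$.

For any input, $\hat{\mc V}$ is an ELS, which gives the claim on the
distance. For the cost, note that $N^2=O(D)$. Each $\omega_i$ takes
$O(hNn+h^2\binom Nh)=O(n^2+D^2)$ operations when the factors are
multiplied one at a time. A basis of $\mc I$ is found by Gaussian
elimination on $m\binom N{j-h}$ vectors of length $D$. Step 2 solves at
most $D$ equations in $N$ unknowns, and the remaining work is $O(n^3)$.
\end{proof}

\section{Performance of the Decoder}\label{sec:performance}

From now on, errors are additive and those of equal rank are equally
likely. We first bound the probability that $\dim\mc I<D-1$ for a given
rank $u$. We then bound the DEP, and finally combine the procedures for
all ranks up to $\tau$.

We begin by expressing $\dim\mc I$ through polynomials. Let
$X=(\vv w,\vv a)$ be a tuple of $n+u$ variables, and let
$\bar{\vv a}=(\vv a,\vv 0)$ have length $n$. Denote the set of the first
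$u$ positions by $S$, and the set of the other $n-u$ by $\bar S$. For
$1\leq i\leq\ell$, put
\[
\alpha_i(X)=\vv w\wedge\cdots\wedge\vv w^{[k+i-2]}\wedge
\bar{\vv a}\wedge\cdots\wedge\bar{\vv a}^{[i-1]}.
\]
Its coordinates are polynomials over $\GF(q)$ of total degree less than
$2q^{k+i-1}$. Define
\[
(\phi,\theta)=
\begin{cases}
(\alpha_1,\ \alpha_{\ell+1-j})&\text{in Case I},\\
(*\alpha_\ell,\ *\alpha_j)&\text{in Case II}.
\end{cases}
\]
Suppose that $\vv w\in\F^n$ and $\vv a\in\F^u$ have ranks $n$ and $u$,
and consider the code $\mc G_k(\vv w)$ with the error $\bar{\vv a}$. By
(\ref{eq:direct}) and (W3), $\phi(X)$ and $\theta(X)$ are then wedges of
bases of $\mc F$ and $\mc T^\perp$, respectively.

Let $X'$ be a second tuple of $n+u$ variables. We write $\vv R(X,X')$
for the matrix with rows
\[
\theta(X)\wedge\phi(X')^{[i]}\wedge\epsilon,
\]
where $0\leq i<M$ and $\epsilon$ ranges over the standard basis of the
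$(j-h)$-th exterior power.

\begin{lemma}\label{lemma:minor}
Some minor of order $D-1$ of $\vv R(X,X')$ is a nonzero polynomial.
\end{lemma}

\begin{proof}
We find values of $X$ and $X'$ in $\Omega$ at which the rank is at least
$D-1$.

\emph{Choice of $X$.} Let $i=\ell+1-j$ in Case I and $i=j$ in Case II.
Let $\vv w$ have rank $k+i-1$ and be supported on $k+i-1$ positions of
$\bar S$. Let $\bar{\vv a}$ have rank $i$ and be supported on $i$
positions of $S$. By Lemma~\ref{lemma:moore}, $\alpha_i(X)$ is a nonzero
multiple of the wedge of the unit vectors at these positions. Hence
$\theta(X)$ is a nonzero multiple of the wedge of the unit vectors
outside a set $J$ of $N$ positions. Here $|J\cap\bar S|=j$ in Case I, and
$|J\cap S|=j$ in Case II.

Let $\pi_J$ be the restriction to $J$, which commutes with Frobenius
powers. By (W2), the rank of $\vv R(X,X')$ is the dimension of
\[
\sum_{i=0}^{M-1}\pi_J(\phi(X'))^{[i]}\wedge\Lambda^{j-h}\Omega^N.
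\]
Take a generic pair $\vv z_J,\vv x_J$ indexed by $J$, where $\vv z_J$ is
zero on $J\cap\bar S$ in Case I and on $J\cap S$ in Case II. Let $\omega$
be as in Lemma~\ref{lemma:generic}. By that lemma, it suffices to find
$X'$ such that $\pi_J(\phi(X'))$ is a nonzero multiple of $\omega$. For
the rest of the proof, $(\vv w,\vv a)$ denotes $X'$, and subscripts denote
restrictions.

\emph{Choice of $X'$ in Case I.} Here $\mu=k$. Choose $\vv w$ and $\vv a$
with $\vv w_J=\vv x_J$ and $\bar{\vv a}_J=\vv z_J$. Then
$\pi_J(\phi(X'))=\pm\omega$.

\emph{Choice of $X'$ in Case II.} Here $\mu=s$. Put
$L=\bar S\setminus J$, so that $|L|=\ell-j+1$. Extend $\vv z_J$ to a
vector $\vv z\in\Omega^n$ that is zero on $S$ and has rank $n-u$. Extend
$\vv x_J$ to $S\cup J$ so that $\vv x_S$ has rank $u$. By part 3 of
Lemma~\ref{lemma:moore}, there exist $\vv w_{\bar S}$ of rank $n-u$ and
$\vv a$ of rank $u$ such that
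\begin{align}
\vv z_{\bar S}\cdot\vv w_{\bar S}^{[i]}&=0&&(0\leq i\leq n-u-2),
\label{eq:o1}\\
\vv x_S\cdot\vv a^{[i]}&=0&&(1-s\leq i\leq\ell-1).\label{eq:o2}
\end{align}
Indeed, these are $n-u-1$ and $u-1$ consecutive conditions. It remains
to choose $\vv x_L$ and $\vv w_S$. We require
\begin{equation}\label{eq:o3}
\vv x\cdot\vv w^{[i]}=0\qquad(1-s\leq i\leq n-u-2).
\end{equation}
This prescribes $\vv x_L\cdot\vv w_L^{[i]}+\vv x_S\cdot\vv w_S^{[i]}$ for
$k+\ell+s-2$ consecutive values of $i$. By (\ref{eq:standing}), this
number is at most $|L|+u$. As $\vv w_L$ and $\vv x_S$ have ranks $|L|$ and
$u$, Lemma~\ref{lemma:solve} provides a solution.

The $n-s-1$ factors of $\alpha_\ell(X')$ are linearly independent. The
$n-u-1$ powers of $\vv w$ are independent on $\bar S$, while the $\ell$
powers of $\bar{\vv a}$ are independent and zero on $\bar S$. The $s+1$
vectors $\vv z,\vv x,\ldots,\vv x^{[s-1]}$ are also independent, since
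$\vv z$ is nonzero, $\vv z_S=\vv 0$, and $\rk(\vv x_S)=u\geq s$. By
(\ref{eq:o1})--(\ref{eq:o3}) and the identity
$\vv x^{[l]}\cdot\vv v^{[i]}=(\vv x\cdot\vv v^{[i-l]})^{[l]}$, they are
orthogonal to all factors of $\alpha_\ell(X')$. By (W3), $\phi(X')$ is a
nonzero multiple of $\vv z\wedge\vv x\wedge\cdots\wedge\vv x^{[s-1]}$,
whose restriction to $J$ is $\omega$.
\end{proof}

\begin{proposition}\label{prop:failure}
Let $C=\mc G_k(\vv g)$ be any Gabidulin code, let $u>t$ and $p\geq1$
satisfy (\ref{eq:standing}), and let the error be uniformly distributed
among the vectors of rank $u$. The probability that $\Dec(u,p)$ does not
output the transmitted codeword is less than
\begin{equation}\label{eq:failure}
K_q^{-2}D^2q^{M+k+j-u}.
\end{equation}
If $\vv g$ is itself uniformly distributed among the vectors of rank $n$,
independently of the error, the bound may be multiplied by $q^{n-m}$.
\end{proposition}

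\begin{proof}
The error can be generated as $\vv e=\bar{\vv a}\vv P^{-1}$, where
$\vv a\in\F^u$ is uniform of rank $u$ and $\vv P$ is an independent
uniform invertible $n\times n$ matrix over $\GF(q)$. Replacing
$(\vv g,\vv e)$ by $(\vv g\vv P,\vv e\vv P)$ replaces $\mc A_i$ by
$\mc A_i\vv P$ and $\mc B_i$ by $\mc B_i(\vv P^{-1})^T$. With the
corresponding bases, the vectors $\pi(\vv f_l^{[i]})$ do not change, and
neither does $\mc I$. We may thus take the error to be $\bar{\vv a}$ and
the evaluation points to be $\vv w=\vv g\vv P$. The vector $\vv w$ is a
uniform ordered basis of $\mathfrak S(\vv g)$, independent of $\vv a$.

Let $\Delta(X,X')$ be the minor given by Lemma~\ref{lemma:minor}. The
degrees of $\phi$ and $\theta$ are less than $d_\phi$ and $d_\theta$,
where $(d_\phi,d_\theta)$ is $(2q^k,2q^{k+\ell-j})$ in Case I and
$(2q^{k+\ell-1},2q^{k+j-1})$ in Case II. In both cases,
\[
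d_\phi d_\theta\leq4q^{2k+\ell+j-2}\leq q^{n-u+k+j}.
\]
Apply Lemma~\ref{lemma:kronecker} with $d=Dd_\theta$ and
$d'=Dq^{M-1}d_\phi$. For some $\gamma$, the polynomial
$\Delta_0(X)=\Delta(X,X^{[\gamma]})$ is nonzero and has total degree less
than $D^2q^{n+M+k+j-u}$.

Since $\phi$ has coefficients in $\GF(q)$, the rows of
$\vv R(X,X^{[\gamma]})$ are
$\theta(X)\wedge\phi(X)^{[\gamma+i]}\wedge\epsilon$. At our random point
$X=(\vv w,\vv a)$, (W2) shows that their span has the same dimension as
the span of the vectors $\omega_{\gamma+i}\wedge\pi(\epsilon)$, which lie
in $\mc I$. Therefore $\Delta_0(X)\neq0$ implies $\dim\mc I\geq D-1$, and
then the output is correct by Proposition~\ref{prop:correct}.

Suppose that the coordinates of $\vv w$ and $\vv a$ are drawn
independently and uniformly from $\mathfrak S(\vv g)$ and $\F$,
respectively. Both sets have at least $q^n$ elements, so $\Delta_0$
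vanishes with probability less than $D^2q^{M+k+j-u}$. The actual
distribution is obtained by conditioning on $\rk(\vv w)=n$ and
$\rk(\vv a)=u$. By (\ref{eq:counts}), this event has probability greater
than $K_q^2$, and (\ref{eq:failure}) follows. If $\vv g$ is random, then
$\vv w$ is uniform among all vectors of rank $n$, and the same argument
applies with $\F$ in place of $\mathfrak S(\vv g)$.
\end{proof}

For example, let $q=2$, $m=n=256$, and $p=1$. For $k=1$ we have
$t=127$, and errors of rank $132$ give $D=66$ and a bound below
$2^{-47}$. For $k=9$ we have $t=123$, and errors of rank $124$ give
$D=66$ and a bound below $2^{-31}$. In both cases the method of
\cite{renner} needs about $2^{132}$ guesses.

We next extend the DEP bound of \cite{gy} to radii above $t$. Here a
union bound suffices.

\begin{proposition}\label{prop:dep}
Let $t<\tau\leq r$. Consider any decoder for $C$ that outputs only
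codewords within rank distance $\tau$ of the received word. For a
uniformly distributed error of any given rank, its DEP is less than
$K_q^{-2}q^{(2\tau-r)n-\tau^2}$.
\end{proposition}

\begin{proof}
View vectors as $m\times n$ matrices over $\GF(q)$. Invertible row and
column operations preserve the error distribution and act transitively
on the matrices of each rank. Hence the probability that
$\rk(\vv e-\vv x)\leq\tau$ depends only on $v=\rk(\vv x)$; call it
$\rho_v$. Summing over all $\vv x$ gives
$\sum_v{n\brack v}A(m,v)\rho_v=V_\tau$. For $v>r$, at most
${n\brack v}A(m,v-r)\leq{n\brack v}q^{m(v-r)}$ codewords have rank $v$
\cite[Lemma 6]{gy}. A decoder error requires a nonzero codeword within
distance $\tau$ of $\vv e$. By (\ref{eq:counts}), the DEP is at most
\begin{align*}
\sum_{v>r}{n\brack v}q^{m(v-r)}\rho_v&\leq K_q^{-1}q^{-mr}V_\tau\\
&<K_q^{-2}q^{\tau(m+n-\tau)-mr}.
\end{align*}
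The last exponent equals $(2\tau-r)n-\tau^2-(r-\tau)(m-n)$.
\end{proof}

We can now state the main result. The \emph{decoder with radius $\tau$}
runs the bounded rank distance decoder, and then $\Dec(u,p)$ for
$u=t+1,\ldots,\tau$. It returns the first codeword found and declares a
failure if there is none. Let $P_F(\tau;u)$ and $P_E(\tau;u)$ be its
probabilities of failure and of error for a uniformly distributed error
of rank $u$.

\begin{proposition}\label{prop:main}
Let $C$ be any Gabidulin code of length $n\leq m$ and dimension $k$ over
$\GF(q^m)$. Let $\tau>t$, $p\geq1$, $s=2\tau-r$, $\mu=\min\{k,s\}$, and
$\lambda=\max\{k,s\}$. Define $j,D,M$ by (\ref{eq:param}), and suppose
that $M+k+j\leq t$. Then the decoder with radius $\tau$ corrects every
error of rank at most $t$, and
\begin{align*}
P_F(\tau;u)&<K_q^{-2}D^2q^{M+k+j-u}&&\text{for }t<u\leq\tau,\\
P_E(\tau;u)&<K_q^{-2}q^{sn-\tau^2}&&\text{for all }u.
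\end{align*}
It uses $O(sm(n^2+D^3))$ operations in $\GF(q^m)$, and
$O(sm(n^2+D^2))$ operations if $p=1$.
\end{proposition}

\begin{proof}
For $t<u\leq\tau$, the values of $s,j,D,M$ attached to $u$ are at most
those attached to $\tau$. Since $s\leq N\leq M$, the hypothesis implies
(\ref{eq:standing}) for each such $u$, and in particular $\tau<r$. The
decoder fails only if $\Dec(u,p)$ has no output, so
Proposition~\ref{prop:failure} gives the first bound. The second bound
and the cost follow from Propositions~\ref{prop:dep}
and~\ref{prop:correct}, because $\tau-t\leq s$ and
$\binom N{j-h}\leq D$.
\end{proof}

The next two corollaries keep this notation. The choice $p=1$ gives the
fastest decoder.

\begin{corollary}\label{cor:fast}
Fix $\varepsilon>0$, and suppose that
\[
\binom{\lambda+2\mu+1}{\mu+1}\leq\Big(\frac12-\varepsilon\Big)n.
\]
For large $n$, the decoder with radius $\tau$ and $p=1$ uses $O(smn^2)$
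operations. It satisfies
$P_F(\tau;u)\leq q^{-\varepsilon n+O(\sqrt n)}$ for $u\leq\tau$, and
$P_E(\tau;u)<K_q^{-2}q^{n^{3/2}-t^2}$ for all $u$.
\end{corollary}

\begin{proof}
The binomial coefficient is $D=M$. From
$\lambda^2/2\leq\binom N2\leq D$ we get $k,s\leq\sqrt n$ and
$j\leq\sqrt n+1$. Hence $M+k+j-t\leq-\varepsilon n+O(\sqrt n)$, and
Proposition~\ref{prop:main} applies.
\end{proof}

For $k=1$ we have $D=\binom{s+3}{2}$, so Corollary~\ref{cor:fast} covers
$\tau\leq t+c\sqrt n$ for each fixed $c<1/2$. For $\tau=t+1$ we have
$s\leq2$, so it covers all $k\leq n^{1/3}$. If moreover the minimum
distance is even, then $s=1$, and it covers $k\leq c\sqrt n$ for each
fixed $c<1$. Larger values of $p$ trade time for radius or dimension.

\begin{corollary}\label{cor:tradeoff}
For each $\mu\geq1$ there exists $c_\mu>0$ with the following property.
If $\min\{k,s\}=\mu$ and $\delta=\max\{k,s\}/n\leq c_\mu$, then for a
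suitable $p$ the decoder with radius $\tau$ satisfies
$P_F(\tau;u)<K_q^{-2}q^{-n/4}$ for $u\leq\tau$, and
$P_E(\tau;u)<K_q^{-2}q^{-n^2/5}$ for all $u$. It uses
\begin{equation}\label{eq:cost}
m\,n^{O(1)}\,2^{O(\delta^{1+1/\mu}\log(1/\delta)\,n)}
\end{equation}
operations, with implied constants depending only on $\mu$. For fixed
$\mu$, this is $mn^{O(1)}$ if $\max\{k,s\}=O(n^{1/(\mu+1)})$, and
$m2^{o(n)}$ if $\max\{k,s\}=o(n)$.
\end{corollary}

\begin{proof}
Put $\kappa=\delta^{-1/\mu}/(200\mu)$, $p=\lceil\lambda/\kappa\rceil$,
and $\nu=\lceil N/p\rceil$. If $c_\mu$ is small, then $\kappa\geq2h+1$.
Using also $2h+1\leq5\lambda$, we obtain
\[
\nu\leq2h+1+\lambda/p\leq2\kappa,\qquad
p\nu\leq(2h+1)p+\lambda\leq7\lambda.
\]
Therefore $M\leq7\lambda(2\mu\kappa)^\mu\leq0.07n$. Next,
$j\leq h(1+200\mu\delta^{1+1/\mu}n)$ and $N/j\leq\nu/h\leq\kappa$, so
$D\leq(3N/j)^j\leq\delta^{-j}$. As $1/\delta\leq n$, this gives
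\[
\log_2D\leq h\log_2n+200\mu h\,\delta^{1+1/\mu}\log_2(1/\delta)\,n.
\]
Since $n\geq1/\delta\geq1/c_\mu$, a small enough $c_\mu$ ensures that
$k+j+2\log_2D\leq0.1n$, $t\geq0.45n$, and $s\leq n/400$.
Proposition~\ref{prop:main} now gives both probability bounds and
(\ref{eq:cost}). The last claim follows from
$\delta^{1+1/\mu}n=(\lambda^{\mu+1}/n)^{1/\mu}$ and $1/\delta\leq n$.
\end{proof}

Corollaries~\ref{cor:fast} and~\ref{cor:tradeoff} give all rows of the
table in Section~\ref{sec:intro}. Corollary~\ref{cor:tradeoff} with fixed
$s$ and $k=Rn$ gives the exponent stated there for small constant rates.
Finally, a polynomially large extension degree allows constant rate in
polynomial time for most evaluation points.

\begin{corollary}\label{cor:random}
Fix $R<1/3$ and $s\geq1$. Let $k\leq Rn$, let $u=(n-k+s)/2$ be an
integer, and let $m\geq n^{s+1}$. Suppose that $\vv g$ and the error are
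independent and uniformly distributed among the vectors of rank $n$ and
rank $u$, respectively. For large $n$, $\Dec(u,1)$ uses $mn^{O(1)}$
operations and outputs the transmitted codeword except with probability
at most $q^{-m/2+O(n)}$.
\end{corollary}

\begin{proof}
We have $j=h\leq s+1$, so (\ref{eq:standing}) holds for large $n$ because
$R<1/3$. Also, $M=D\leq n^{s+1}/2\leq m/2$. The result follows from
Proposition~\ref{prop:correct} and the last statement of
Proposition~\ref{prop:failure}.
\end{proof}

\end{document}
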